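\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{corollary}[prop]{Corollary}
\newtheorem{remark}[prop]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Err}{\mathcal{E}}

\begin{document}

\title{Likelihood ratios and the cost of black-box Bayesian inference for peak-limited Poisson channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
R\'eveillac expressed the conditional mean estimator of a Poisson channel through the discrete Malliavin gradient of the likelihood ratio, and proposed to evaluate it by Monte-Carlo. We determine how far this method can be improved, in the worst case over all laws of a $[0,1]$-valued input on $[0,T]$, for a fixed gain and a fixed positive dark current. The competitors are all algorithms that access the input law only through $N$ adaptive calls to a simulator. For every $N$ and every $T\ge1$ we find the minimax mean square error up to a constant factor, and we show that R\'eveillac's scheme attains it up to such a factor. If $N$ grows at an exponential rate below the channel capacity, the minimax error is asymptotically larger than $0.23$, while a constant guess achieves $0.25$. We compute its exact limit, also in the critical window. One ingredient is an exact formula for the largest R\'enyi divergence, of any order in $(1,2]$, between the input-output law and the product of its marginals. This formula and the constant-factor bounds extend to Gaussian-Poisson channels with a deterministic switch.
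\end{abstract}

\section{Introduction}

In \cite{Reveillac}, R\'eveillac carried Zakai's analysis \cite{Zakai} of the additive Gaussian channel over to Poisson channels. He wrote the conditional mean estimator as a discrete logarithmic gradient of the likelihood ratio and deduced the information-estimation relations of \cite{GSV}. He also put the formula forward as a tractable numerical method, without giving an error bound. This paper has two purposes. The first is to find the worst-case error of that method for peak-limited inputs. The second is to prove that no method relying only on a simulator of the input improves this worst-case error by more than a constant factor. We begin by recalling the setting.

Fix a dark current $\lambda>0$ and a gain $\alpha>0$, put $b=\lambda+\alpha$, and let $T\ge 1$. The letters $c$ and $K$ denote positive constants that depend only on $\lambda$ and $\alpha$ and may change from line to line. Let $H\subset L^2([0,T])$ be the set of functions with values in $[0,1]$, equipped with
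\[
\langle x,x'\rangle=\frac1T\int_0^T x_tx'_t\,dt,\qquad \|x\|^2=\langle x,x\rangle .
\]
We fix a jointly measurable version of $(x,t)\mapsto x_t$. No smoothness or bandwidth constraint is imposed. The input $X$, denoted by $\dot X$ in \cite{Reveillac}, has an arbitrary law $\pi$ on $H$. Given $X=x$, the output $Y$ is a Poisson process with intensity $\Lambda_x=\lambda+\alpha x$. With respect to the unit rate Poisson law $P_1$, the conditional and unconditional densities of $Y$ are
\[
L(y,x)=e^{-\int_0^T(\Lambda_x-1)\,dt}\prod_{t\in y}\Lambda_x(t),\qquad m(y)=\int_H L(y,x)\,\pi(dx).
\]
With $D_tF(y)=F(y+\delta_t)-F(y)$, the formula of \cite{Reveillac} reads
\[
\B_t:=\E[X_t\mid Y]=\frac{D_tm(Y)}{\alpha\,m(Y)}-\frac{\lambda-1}{\alpha}.
\]
Replace $m$ by the average of $L(\cdot,X^j)$ over independent draws $X^1,\dots,X^N$ from $\pi$. Since $D_tL=(\Lambda_x(t)-1)L$, this gives the \emph{Monte-Carlo scheme}
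\begin{equation}\label{eq:MC}
\widehat{\B}=\frac{\sum_{j=1}^N L(Y,X^j)\,X^j}{\sum_{j=1}^N L(Y,X^j)} .
\end{equation}
Its worst-case error is $\Err_{\rm MC}(T,N)=\sup_\pi\E\|\widehat\B-\B\|^2$.

Could the simulations be put to better use? Call a measurable map $G:(0,1]\to H$ a \emph{simulator} of $\pi$ if it sends the uniform law to $\pi$. A \emph{scheme with budget $N$} knows $\lambda,\alpha,T$, observes $Y$, evaluates $G$ at $N$ points, and returns some $\widehat X\in H$. Each point may depend measurably on $Y$, on the earlier answers and on independent randomness. Computation is free, but the scheme has no other access to $\pi$. This covers stratified sampling, quasi-Monte-Carlo, and Markov chain methods run on the seed. Set
\[
\Err(T,N)=\inf_{\text{schemes}}\ \sup_G\ \E\|\widehat X-\B\|^2 .
\]
As $\widehat X$ and $X$ are independent given $Y$, the error is also the excess risk:
\begin{equation}\label{eq:excess}
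\E\|\widehat X-\B\|^2=\E\|\widehat X-X\|^2-\E\|\B-X\|^2 .
\end{equation}

For $p,s\in[0,1]$ let $\mu_p=\lambda+\alpha p$ and
\[
\kappa_p(s)=\frac{p\,b^{1+s}+(1-p)\lambda^{1+s}}{\mu_p^{\,s}}-\mu_p,\qquad \kappa(s)=\max_{0\le p\le1}\kappa_p(s).
\]
Define
\begin{equation}\label{eq:Delta}
\Delta(T,N)=\frac{e^{T\kappa(s)}N^{-s}}{1+s(1-s)\sqrt T},\quad\text{where $s$ minimizes $e^{T\kappa(s)}N^{-s}$ on $[0,1]$.}
\end{equation}
Our main result (Theorem \ref{thm:main}) is that, for all $N\ge1$ and $T\ge1$,
\begin{equation}\label{eq:main}
c\,\Delta(T,N)\le \Err(T,N)\le \Err_{\rm MC}(T,N)\le K\,\Delta(T,N).
\end{equation}
The number $C=\kappa'(0)$ is the capacity of the channel \cite{Kabanov,Davis}, and $\Delta(T,N)=1$ for $N\le e^{CT}$. Thus every scheme needs exponentially many simulations. In Theorem \ref{thm:profile} we also determine $\Err(T,N)$ up to an additive error $KT^{-1/6}$.

The upper bound in (\ref{eq:main}) requires control of $W=L(Y,X)/m(Y)$ for input laws with arbitrary dependence in time. In Theorem \ref{thm:renyi} we prove the exact formula
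\begin{equation}\label{eq:renyi}
\sup_\pi\E[W^s]=e^{T\kappa(s)},\qquad 0\le s\le 1 .
\end{equation}

Let us compare these statements with earlier work. The estimator (\ref{eq:MC}) is self-normalized importance sampling. Its error is bounded through the second moment of the weights in \cite{APSS}. Chatterjee and Diaconis \cite{CD} show that, when the log-weights concentrate, it needs about the exponential of a relative entropy in samples. Their lower bound concerns this one estimator and a test function chosen for the purpose. Transitions for Gaussian versions of (\ref{eq:MC}) are studied in \cite{BBBM,HKG}, and Han and Verd\'u \cite{HV} relate capacity to the number of inputs needed to approximate an output law. It is therefore natural to expect $e^{CT}$ to be the critical size for (\ref{eq:MC}) itself. The closest optimality theorem we know is that of Math\'e and Novak \cite{MN}. They show that importance sampling is essentially optimal among randomized algorithms over the class of \emph{all} weights with a given ratio of supremum to infimum. Here the weights are dictated by the channel and the observation is random, so their hard instances are not available.

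As for (\ref{eq:renyi}), the usual R\'enyi capacity involves a minimization over the reference output law, and it is known for Poisson channels \cite{Nakiboglu}. In (\ref{eq:renyi}) the reference is the true output law, so that one cannot bound the divergence by choosing a convenient reference. We use instead an inequality that comes from the theory of maximum diversity of Leinster and Meckes \cite{LM}. To our knowledge (\ref{eq:main}), (\ref{eq:renyi}) and Theorem \ref{thm:profile} are new.

Section \ref{sec:scalar} treats the scalar channel, where (\ref{eq:MC}) is indeed cheap. Section \ref{sec:analysis} collects tools on the Poisson space, and Section \ref{sec:main} proves (\ref{eq:main}) and (\ref{eq:renyi}). Section \ref{sec:capacity} describes the transition at capacity. Section \ref{sec:mixed} deals with the Gaussian-Poisson mixtures of \cite{Reveillac}. Two elementary lemmas are proved in the Appendix.

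\section{The scalar Poisson channel}\label{sec:scalar}

The following truncated form of the second moment bound, in the spirit of \cite{APSS,CD}, does not depend on the channel.

\begin{lemma}\label{lem:IS}
Let $w\ge0$ satisfy $\int w\,d\pi=1$, and put $\beta=\int x\,w(x)\,\pi(dx)$. Let $\widehat\beta=\sum_jw(X^j)X^j/\sum_jw(X^j)$, with $\widehat\beta=0$ if the denominator vanishes. Then
\[
\E\|\widehat\beta-\beta\|^2\le5\int w\min(1,w/N)\,d\pi .
\]
\end{lemma}

\begin{proof}
Put $w'=w\mathbf 1_{\{w\le N\}}$, $\varepsilon_1=\int(w-w')\,d\pi\le1$ and $\varepsilon_2=N^{-1}\int (w')^2d\pi$. Let
\[
U_1=\frac1N\sum_jw'(X^j)(X^j-\beta),\qquad U_0=\frac1N\sum_jw'(X^j).
\]
Since $H$ has diameter $1$, each of $U_1$ and $1-U_0$ has a mean of norm at most $\varepsilon_1$ and a variance at most $\varepsilon_2$. Outside an event of probability at most $N\pi(w>N)\le\varepsilon_1$, no weight exceeds $N$. In that case $U_0(\widehat\beta-\beta)=U_1$, and so $\|\widehat\beta-\beta\|\le\|U_1\|+|1-U_0|$. The error is therefore at most $\varepsilon_1+4(\varepsilon_1^2+\varepsilon_2)\le5(\varepsilon_1+\varepsilon_2)$.
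\end{proof}

Taking $w=L(y,\cdot)/m(y)$ and integrating against $m\,dP_1$ gives, for every $\pi$,
\begin{equation}\label{eq:ISW}
\E\|\widehat\B-\B\|^2\le5\,\E\min(1,W/N).
\end{equation}

Write $q_p(y)=L(y,p)$ for the likelihood of the constant input $p$, and $q^*=\sup_{p\in[0,1]}q_p$. Then
\begin{equation}\label{eq:qstar}
\int q^*\,dP_1=\sum_{n\ge0}\ \sup_p\,e^{-\mu_pT}\frac{(\mu_pT)^n}{n!}\le\alpha T+3 .
\end{equation}
Indeed, the supremum is attained at $p=0$ for $n<\lambda T$ and at $p=1$ for $n>bT$, and there are at most $\alpha T+1$ other terms.

\begin{prop}
If $X$ is almost surely a constant function, then $\E\|\widehat\B-\B\|^2\le5(\alpha T+3)/N$.
\end{prop}

\begin{proof}
Here $W\le q^*(Y)/m(Y)$, so $\E W\le\int q^*dP_1$. Apply (\ref{eq:ISW}) and (\ref{eq:qstar}).
\end{proof}

The exponential cost in (\ref{eq:main}) thus comes from the freedom of the input to vary in time.

\section{Some analysis on the Poisson space}\label{sec:analysis}

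Let $S$ be either $[0,T]$ or the strip $[0,T]\times[0,1]$, with Lebesgue measure $\nu$. For $f$ bounded and bounded away from $0$, let $P_f$ be the law of the Poisson process on $S$ with intensity $f$. For a configuration $y$ and a bounded function $h$ write $h^y=\prod_{t\in y}h(t)$. We use the standard formulas \cite{LP}
\begin{equation}\label{eq:Poisson}
\int h^y\,P_f(dy)=e^{\int(h-1)f\,d\nu},\qquad \frac{dP_f}{dP_g}(y)=(f/g)^y\,e^{-\int(f-g)\,d\nu}.
\end{equation}

Fix a constant $\gamma>0$ and $\rho\in(0,1)$. The \emph{Mehler kernel} $Q_\rho$ sends $y$ to $y_0+y'$. Here $y_0$ retains each point of $y$ independently with probability $\rho$, and $y'$ is independent with law $P_{(1-\rho)\gamma}$. By the thinning and superposition theorems, $Q_\rho$ is reversible for $P_\gamma$ and $Q_\rho=Q_{\sqrt\rho}^2$. By (\ref{eq:Poisson}), the function $F(y)=h^y$ satisfies
\begin{equation}\label{eq:Mehler}
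Q_\rho F(y)=\big(1+\rho(h-1)\big)^y\,e^{(1-\rho)\gamma\int(h-1)\,d\nu}.
\end{equation}

On a finite space, the next lemma amounts to the fact that the diversity of order $0$ of a positive semidefinite similarity matrix is at most its magnitude; see \cite[Section 10]{LM}. We give a direct proof.

\begin{lemma}\label{lem:PSD}
Let $R$ be a Markov kernel that is reversible for a probability $P$, and let $Q=R^2$. If $g\ge0$ and $0<v<\infty$ are measurable and $Qg\le v$ almost everywhere, then $\int (g/v)\,dP\le1$.
\end{lemma}

\begin{proof}
Let $\varphi=\min(g/v,n)$ and $h=\varphi v\le g$. Take $y_1\sim P$ and $y_2\sim Q(y_1,\cdot)$. This pair is exchangeable, and $2/(v(y_1)v(y_2))\le v(y_1)^{-2}+v(y_2)^{-2}$. Hence
\[
\Big(\int\varphi\,dP\Big)^2\le\int(R\varphi)^2dP=\E\frac{h(y_1)h(y_2)}{v(y_1)v(y_2)}\le\E\frac{h(y_1)h(y_2)}{v(y_1)^2}=\int\varphi\,\frac{Qh}{v}\,dP\le\int\varphi\,dP .
\]
So $\int\varphi\,dP\le1$, and we let $n\to\infty$.
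\end{proof}

Finally we reduce to intensities with two values. In the \emph{lifted channel}, the output $Y^\circ$ given $X=x$ is a Poisson process on the strip with intensity
\[
\Lambda^\circ_x(t,u)=\lambda+\alpha\mathbf 1_{\{u<x_t\}}\in\{\lambda,b\}.
\]
We realize $Y$ as the projection of $Y^\circ$ on $[0,T]$. Let $W^\circ$ be the density of the law of $(X,Y^\circ)$ with respect to the product of its marginals. Under that product, $W$ is the conditional expectation of $W^\circ$ given $(X,Y)$. Jensen's inequality for the convex functions $w^{1+s}$ and $w^2/(w+N)$ gives
\begin{equation}\label{eq:lift}
\E[W^s]\le\E[(W^\circ)^s],\qquad \E\min(1,W/N)\le2\,\E\min(1,W^\circ/N).
\end{equation}
For the second bound we used $\frac12\min(1,w/N)\le w/(w+N)\le\min(1,w/N)$.

\section{Monte-Carlo estimators for Poisson channels}\label{sec:main}

\subsection{Some facts about on-off inputs}

Let $n_1$ and $n_0$ be independent Poisson variables with means $pbT$ and $(1-p)\lambda T$, and put
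\[
Z_p=(b/\mu_p)^{n_1}(\lambda/\mu_p)^{n_0}.
\]
If an intensity $\Lambda$ equals $b$ on a set of measure $pT$ and $\lambda$ elsewhere, then $dP_\Lambda/dP_{\mu_p}=(\Lambda/\mu_p)^y$ has the law of $Z_p$ under $P_\Lambda$. We have $\E[Z_p^s]=e^{T\kappa_p(s)}$. The variable $\log Z_p$ is compound Poisson, with jumps bounded by $d=\log(b/\lambda)$. Its mean is $TI(p)$ and its variance is $TV(p)$, where
\[
I(p)=pb\log\frac b{\mu_p}+(1-p)\lambda\log\frac\lambda{\mu_p},\qquad
V(p)=pb\log^2\frac b{\mu_p}+(1-p)\lambda\log^2\frac\lambda{\mu_p}.
\]
The function $I$ is strictly concave and vanishes at $0$ and $1$. Let $p^*$ be its maximizer and $C=I(p^*)$.

\begin{lemma}\label{lem:kappa}
\begin{itemize}
\item[i)] For $0<s\le1$ the function $p\mapsto\kappa_p(s)$ has a unique maximizer $p(s)$. With $p(0)=p^*$, we have $c\le p(s)\le1-c$ on $[0,1]$.
\item[ii)] $\kappa$ is strictly convex and $C^1$ on $[0,1]$, with $\kappa'(s)=\kappa_p'(s)$ at $p=p(s)$. Moreover $\kappa(0)=0$, $\kappa'(0)=C$ and $\kappa(1)=(\sqrt b-\sqrt\lambda)^2$.
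\item[iii)] Let $0<s\le1$, $\mu=\mu_{p(s)}$, $z=1+\kappa(s)/\mu$ and $\rho=z/(1+sz)$. Then $0<\rho\le1-cs$ and
\begin{equation}\label{eq:affine}
f^{1+s}=z+(1+sz)(f-1)\qquad\text{for }f\in\{\lambda/\mu,\ b/\mu\}.
\end{equation}
\end{itemize}
\end{lemma}

The proof is in the Appendix. In particular the minimizer in (\ref{eq:Delta}) is unique.

\subsection{A lower bound for all schemes}

The hard input law is uniform on a random code. Codewords that the scheme has not read still contribute to $\B$, in directions that it cannot guess.

\begin{prop}\label{prop:lower}
Let $0<p<1$.
\begin{itemize}
\item[i)] For every integer $M>N$,
\[
\Err(T,N)\ge p(1-p)\Big(1-\frac NM\Big)\,\E\frac{Z_p}{Z_p+M}.
\]
\item[ii)] There is a sequence of input laws along which $W$ converges in distribution to $Z_p$.
\end{itemize}
\end{prop}

\begin{proof}
Cut $[0,T]$ into $k$ equal cells and view each cell as a circle. Let $\pi_k$ be the law of the function that equals $1$ on an arc of relative length $p$ in each cell and $0$ elsewhere, the positions of the arcs being independent and uniform. Let $x_1,\dots,x_M$ be independent with law $\pi_k$, and put $\xi_j=x_j-p$. Then $\int\xi_j\,dt=0$ and $\|\xi_j\|^2=p(1-p)$. If $|h|\le1$ is independent of $\xi_j$, then given $h$ the variable $\langle h,\xi_j\rangle$ is a sum of $k$ independent centered terms bounded by $1/k$. Thus
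\begin{equation}\label{eq:orth}
\E\langle h,\xi_j\rangle^2\le1/k .
\end{equation}

Under a probability $\Q$, let $Y\sim P_{\mu_p}$, the code, and the randomness of the scheme be independent. Put $r_j=(\Lambda_{x_j}/\mu_p)^Y$ and $m_k=\E_\Q[r_1\mid Y]$. By (\ref{eq:Poisson}),
\begin{equation}\label{eq:rr}
\E_\Q[r_ir_j\mid x_1,\dots,x_M]=\exp\big(\alpha^2T\langle\xi_i,\xi_j\rangle/\mu_p\big).
\end{equation}
Hence the $r_j$ are bounded in $L^2(\Q)$ uniformly in $k$. By (\ref{eq:orth}) we also have $\E_\Q(m_k-1)^2=\E_\Q[r_1r_2]-1\to0$ as $k\to\infty$.

For the input law $\pi_k$, the joint law of input and output is that of $(x_1,Y)$ under $r_1\cdot\Q$, and $W=r_1/m_k$. Under this law $r_1$ is distributed as $Z_p$, and $m_k\to1$ in probability by the Cauchy-Schwarz inequality. This proves ii).

For i), fix a scheme and give it the simulator $G(u)=x_{\lceil Mu\rceil}$. Put $\bar r=M^{-1}\sum_jr_j$ and $w_j=r_j/(M\bar r)$. Then $\B=\sum_jw_jx_j$, and the error averaged over the code is
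\[
\E_\Q\big[\bar r\,\|\widehat X-\B\|^2\big].
\]
We may let the scheme read exactly $N$ distinct codewords. List these in the order of reading, followed by the others in the order of their indices. Each index in this list is determined by $Y$, the randomness of the scheme and the preceding codewords. So under $\Q$ the reordered codewords are again independent with law $\pi_k$, and independent of $Y$ and of that randomness. Since $\bar r$ and $\B$ are symmetric in the codewords, we may assume that $\widehat X$ does not depend on $x_{N+1},\dots,x_M$.

Let $\varepsilon_k$ be the largest of the numbers $|\langle\xi_i,\xi_j\rangle|$ for $i\ne j$ and $|\langle\widehat X-p,\xi_j\rangle|$ for $j>N$. By (\ref{eq:orth}), $\E_\Q\varepsilon_k^2\le M^2/k$, so $\E_\Q[\bar r\varepsilon_k]\to0$. Write $\B-\widehat X=\eta+\eta'$ with
\[
\eta=\sum_{j>N}w_j\xi_j,\qquad\eta'=\sum_{i\le N}w_i\xi_i+p-\widehat X .
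\]
Then
\[
\|\B-\widehat X\|^2\ge\|\eta\|^2+2\langle\eta,\eta'\rangle\ge p(1-p)\sum_{j>N}w_j^2-5\varepsilon_k .
\]
We now use symmetry, and then Jensen's inequality given $(Y,x_1)$ as in the analysis of the likelihood decoder in \cite{YAG}:
\[
\E_\Q\Big[\bar r\sum_{j>N}w_j^2\Big]=\Big(1-\frac NM\Big)\E_\Q\frac{r_1^2}{\sum_jr_j}\ge\Big(1-\frac NM\Big)\E_\Q\frac{r_1^2}{r_1+Mm_k}.
\]
Replacing $m_k$ by $1$ changes the last integrand by at most $M|m_k-1|$, and $\E_\Q[r_1^2/(r_1+M)]=\E[Z_p/(Z_p+M)]$. The worst-case error is at least the averaged error, so letting $k\to\infty$ proves i).
\end{proof}

\subsection{Moments of the likelihood ratio}

We compare $W^\circ$ with an explicit function $\zeta$ that does not involve $\pi$. Relation (\ref{eq:affine}), which expresses the optimality of $p(s)$, makes a single Mehler kernel work for all inputs at once.

\begin{lemma}\label{lem:tilt}
Let $0<s\le1$. There is a function $\zeta(y,x)>0$ with the following properties for every input law $\pi$, where $\zeta$ stands for $\zeta(Y^\circ,X)$.
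\begin{itemize}
\item[i)] $\E[\zeta^s\mid X]=e^{T\kappa(s)}$. We denote by $\widetilde\E$ the expectation under $e^{-T\kappa(s)}\zeta^s\cdot\PP$.
\item[ii)] $\widetilde\E[W^\circ/\zeta]\le1$.
\item[iii)] For $0<\theta\le1$ and $u\in\mathbb R$,
\[
\widetilde\E\big[e^{-\theta|\log\zeta-u|}\big]\le\frac K{\theta\sqrt T},\qquad
\widetilde\E\Big[e^{-\theta|\log\zeta-u|}\,\frac{W^\circ}\zeta\Big]\le\frac K{\theta\sqrt{sT}} .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Take $\mu,z,\rho$ from Lemma \ref{lem:kappa} iii). For $x\in H$ put $f=\Lambda_x^\circ/\mu$ and $\tau=\mu\int(f-1)\,d\nu$, and define
\[
\zeta(y,x)=f^ye^{-z\tau},\qquad\omega(x)=e^{(z-1)\tau},\qquad v(y)=\int\omega(x)\zeta(y,x)\,\pi(dx).
\]
By (\ref{eq:Poisson}), $\omega\zeta=dP_{\mu f}/dP_\mu$. Therefore
\begin{equation}\label{eq:Wzeta}
W^\circ/\zeta=\omega(X)/v(Y^\circ).
\end{equation}
By (\ref{eq:affine}), $f^{1+s}-f=z-1+sz(f-1)$, so
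\[
\E[\zeta^s\mid X=x]=\exp\Big(\mu\int(f^{1+s}-f)\,d\nu-sz\tau\Big)=e^{T\mu(z-1)}=e^{T\kappa(s)} .
\]
This is i). Under the new probability $X$ still has law $\pi$, and given $X=x$ the law of $Y^\circ$ is $P_{\mu f^{1+s}}$.

Put $h=f^{1+s}/z$. By (\ref{eq:affine}), $h=1+(f-1)/\rho$. The density of $P_{\mu f^{1+s}}$ with respect to $P_{z\mu}$ is thus
\[
\ell(y,x)=h^ye^{-z\tau/\rho}.
\]
Let $Q$ be the Mehler kernel with parameters $\rho$ and $\gamma=z\mu$, acting on the variable $y$. It does not depend on $x$. By (\ref{eq:Mehler}),
\begin{equation}\label{eq:intertwine}
Q\ell=f^y\,e^{(1-\rho)z\tau/\rho}\,e^{-z\tau/\rho}=\zeta .
\end{equation}

Let $\psi:\mathbb R\to(0,1]$ be measurable. Let $J_x=\sum_{t\in y'}\log f(t)$ with $y'\sim P_{(1-\rho)\mu f^{1+s}}$, and put
\[
\varepsilon=\sup_{x\in H,\ a\in\mathbb R}\E\,\psi(a+J_x).
\]
For fixed $x$ we have
\[
\ell(y_0+y')=\ell(y_0)\,h^{y'},\qquad\log\zeta(y_0+y')=\log\zeta(y_0)+\sum_{t\in y'}\log f(t).
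\]
Moreover $h^{y'}P_{(1-\rho)z\mu}(dy')$ is a constant multiple of $P_{(1-\rho)\mu f^{1+s}}(dy')$. Integrating first over the added points $y'$ and then over the retained points $y_0$, we get
\[
Q\big(\ell\,\psi(\log\zeta)\big)\le\varepsilon\,Q\ell=\varepsilon\zeta .
\]
Hence $g=\int\omega\,\ell\,\psi(\log\zeta)\,d\pi$ satisfies $Qg\le\varepsilon v$. By (\ref{eq:Wzeta}) and Lemma \ref{lem:PSD},
\begin{equation}\label{eq:key}
\widetilde\E\Big[\psi(\log\zeta)\frac{W^\circ}\zeta\Big]=\int\frac gv\,dP_{z\mu}\le\varepsilon .
\end{equation}
The choice $\psi=1$ gives ii).

For iii), note that $c\le|\log f|\le d$ by Lemma \ref{lem:kappa} i). Under $P_{\mu f^{1+s}}$, the variable $\log\zeta$ is therefore a constant plus a compound Poisson variable with jumps bounded by $d$ and variance at least $cT$. Likewise $J_x$ has variance at least $c(1-\rho)T$, which is at least $csT$. Both bounds now follow from Lemma \ref{lem:BE} ii), the second through (\ref{eq:key}) with $\psi(a)=e^{-\theta|a-u|}$.
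\end{proof}

\begin{theorem}\label{thm:renyi}
For $0\le s\le1$, the supremum of $\E[W^s]$ over all input laws on $H$ equals $e^{T\kappa(s)}$.
\end{theorem}

\begin{proof}
Let $s>0$. By (\ref{eq:lift}), Lemma \ref{lem:tilt} and the concavity of $w\mapsto w^s$,
\[
\E[W^s]\le\E[(W^\circ)^s]=e^{T\kappa(s)}\,\widetilde\E[(W^\circ/\zeta)^s]\le e^{T\kappa(s)} .
\]
The converse follows from Proposition \ref{prop:lower} ii) with $p=p(s)$ and Fatou's lemma.
\end{proof}

\begin{remark}
The number $s^{-1}\log\E[W^s]$ is the R\'enyi divergence of order $1+s$ between the law of $(X,Y)$ and the product of its marginals. Letting $s\to0$ recovers the bound $I(X;Y)\le CT$ of \cite{Kabanov,Davis} on the mutual information. For $s=1$, the supremum of the $\chi^2$-divergence is $\exp\big(T(\sqrt{\lambda+\alpha}-\sqrt\lambda)^2\big)-1$.
\end{remark}

\subsection{Optimality of the Monte-Carlo scheme}

\begin{theorem}\label{thm:main}
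There are $c,K>0$, depending only on $\lambda>0$ and $\alpha>0$, such that for all $T\ge1$ and $N\ge1$,
\[
c\,\Delta(T,N)\le\Err(T,N)\le\Err_{\rm MC}(T,N)\le K\,\Delta(T,N).
\]
\end{theorem}

\begin{proof}
The middle inequality holds because (\ref{eq:MC}) is a scheme with budget $N$. Let $s$ be the minimizer in (\ref{eq:Delta}), and put $\Gamma=e^{T\kappa(s)}N^{-s}$.

\emph{Upper bound.} Since $\min(1,w)\le w^s$, Theorem \ref{thm:renyi} and (\ref{eq:ISW}) give $\Err_{\rm MC}\le5\Gamma$. This settles the cases $s=0$ and $s=1$. For $0<s<1$, Lemma \ref{lem:tilt} gives
\begin{align*}
\E\min(1,W^\circ/N)&\le\PP(\zeta>N)+N^{-1}\E\big[W^\circ\mathbf 1_{\{\zeta\le N\}}\big]\\
&=\Gamma\,\widetilde\E\Big[\Big(\frac\zeta N\Big)^{-s}\mathbf 1_{\{\zeta>N\}}+\Big(\frac\zeta N\Big)^{1-s}\mathbf 1_{\{\zeta\le N\}}\frac{W^\circ}\zeta\Big]\\
&\le\Gamma\Big(\frac K{s\sqrt T}+\frac K{(1-s)\sqrt{sT}}\Big)\le\frac{K\,\Gamma}{s(1-s)\sqrt T}.
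\end{align*}
By (\ref{eq:ISW}) and (\ref{eq:lift}), $\Err_{\rm MC}$ obeys a bound of the same form. The smaller of the two bounds is at most $K\Delta$.

\emph{Lower bound.} Take $p=p(s)$ and $M=2N$ in Proposition \ref{prop:lower}. By Lemma \ref{lem:kappa} i),
\[
\Err(T,N)\ge c\,\E\min(1,Z_p/N)=c\,\Gamma\,\E\,\chi(J-\log N),\qquad\chi(u)=\min\big(e^{-su},e^{(1-s)u}\big).
\]
Here $J$ has the law of $\log Z_p$ weighted by $e^{-T\kappa(s)}Z_p^s$. It is compound Poisson, with jumps bounded by $d$, variance at most $KT$, and mean $T\kappa'(s)$ by Lemma \ref{lem:kappa} ii).

By the choice of $s$, this mean equals $\log N$ if $0<s<1$. It is at least $\log N$ if $s=0$, and at most $\log N$ if $s=1$. In each case $\chi(J-\log N)\ge e^{-40d}$ whenever
\[
-\frac{40d}{1-s}\le J-\E J\le\frac{40d}s ,
\]
with the convention $1/0=\infty$. This interval has length $40d/(s(1-s))$. By Lemma \ref{lem:BE} iii), the event has probability at least $c/(1+s(1-s)\sqrt T)$.
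\end{proof}

\begin{remark}
For $N\ge e^{T\kappa'(1)}$, both errors are of order $N^{-1}\exp\big(T(\sqrt{\lambda+\alpha}-\sqrt\lambda)^2\big)$. So no scheme avoids the exponential constant in front of the usual rate $1/N$. These are worst-case statements about black-box access. They do not exclude fast algorithms for structured inputs, such as recursive filters for Markov signals.
\end{remark}

\section{Capacity and conditional mean estimation}\label{sec:capacity}

When $\Delta$ is of order $1$ the minimax error can be identified precisely. The scheme we use for this differs from (\ref{eq:MC}). It discards the draws that fit the output too well, a variant of weight truncation \cite{Ionides}. It then tests the result against a constant function on a few held-out points. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:profile}
For all $T\ge1$ and $N\ge1$,
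\[
\Big|\,\Err(T,N)-\sup_{0<p<1}\,p(1-p)\,\Phi\Big(\frac{TI(p)-\log N}{\sqrt{TV(p)}}\Big)\Big|\le KT^{-1/6}.
\]
\end{theorem}

\begin{proof}
We may assume $T\ge8$. Put $\Psi(a)=\sup_{0<p<1}p(1-p)\PP(Z_p>a)$. We shall prove
\begin{equation}\label{eq:sandwich}
\Psi(NT^3)-1/T\le\Err(T,N)\le\Psi(NT^{-3})+KT^{-1/6}.
\end{equation}
This is enough. Indeed $\log(b/\mu_p)\ge\alpha(1-p)/b$ and $\log(\mu_p/\lambda)\ge\alpha p/b$, so that $V(p)\ge cp(1-p)$. By Lemma \ref{lem:BE} i), both $\Psi(NT^{3})$ and $\Psi(NT^{-3})$ are then within $KT^{-1/2}\log T$ of the supremum in the statement.

The first inequality in (\ref{eq:sandwich}) follows from Proposition \ref{prop:lower} with $M=N\lceil T\rceil$, because $Z_p/(Z_p+M)\ge1-1/T$ when $Z_p>NT^3$. We prove the second in two steps.

\emph{Step 1: two candidates.} Let $\bar x=\langle x,1\rangle$ and $r(y,x)=(\Lambda_x/\mu_{\bar x})^y$, so that $L=q_{\bar x}\,r$. Put
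\[
F=\{(y,x):r(y,x)\le N/T^2\}.
\]
Draw $X^1,\dots,X^N$ independently from $\pi$. Let $\beta_0(y)$ be their average with weights $(L\mathbf 1_F)(y,X^j)$, or $0$ if all weights vanish. Let $\beta_1(y)$ be the constant function obtained by projecting $(y([0,T])/T-\lambda)/\alpha$ on $[0,1]$.

Put $m_F=\int L\mathbf 1_F\,d\pi$ and, where $m_F>0$, let $\B_F=m_F^{-1}\int xL\mathbf 1_F\,d\pi$. This is the conditional mean of $X$ given $Y$ and the event $(Y,X)\in F$. Consequently
\[
\E\big[\|\beta_0(Y)-X\|^2\mathbf 1_F\big]\le\E\big[\|\beta_0(Y)-\B_F(Y)\|^2\mathbf 1_F\big]+\E\|\B-X\|^2 .
\]
Apply Lemma \ref{lem:IS} with $w=L\mathbf 1_F/m_F\le Nq^*/(T^2m_F)$, and integrate against $m_F\,dP_1$. By (\ref{eq:qstar}), the first term on the right is at most $5T^{-2}\int q^*dP_1\le K/T$.

On the complement of $F$ we use $\beta_1$. Given $X=x$, we have $\|\beta_1-x\|^2\le(\beta_1-\bar x)^2+\bar x(1-\bar x)$ and $\E(\beta_1(Y)-\bar x)^2\le K/T$. In the lifted channel, $r^\circ=(\Lambda_x^\circ/\mu_{\bar x})^{Y^\circ}$ has the law of $Z_{\bar x}$, and
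\[
\E[r/r^\circ\mid X=x]=\int r\,dP_{\mu_{\bar x}}=1 .
\]
Markov's inequality gives $\PP(r>N/T^2\mid X=x)\le\PP(Z_{\bar x}>N/T^3)+1/T$. Altogether,
\begin{equation}\label{eq:oracle}
\E\min_{i=0,1}\|\beta_i(Y)-X\|^2\le\E\|\B-X\|^2+\Psi(NT^{-3})+K/T .
\end{equation}

\emph{Step 2: selection.} Let $\delta=T^{-2/3}$. Send each point of $Y$ independently to $Y''$ with probability $\delta$, and to $Y'$ otherwise. Given $X=x$, the processes $Y'$ and $Y''$ are independent, with laws $P_{(1-\delta)\Lambda_x}$ and $P_{\delta\Lambda_x}$. The relative entropy of $P_{(1-\delta)\Lambda_x}$ with respect to $P_{\Lambda_x}$ is
\[
\big(\delta+(1-\delta)\log(1-\delta)\big)\int_0^T\Lambda_x\,dt\le bT\delta^2 .
\]
By Pinsker's inequality, replacing $Y$ by $Y'$ on the left of (\ref{eq:oracle}) costs at most $KT^{-1/6}$.

Now write $\beta_i=\beta_i(Y')$ and $h=\beta_0-\beta_1$. The difference of the two losses is
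\[
A=\|\beta_0-X\|^2-\|\beta_1-X\|^2=\|\beta_0\|^2-\|\beta_1\|^2-2\langle h,X\rangle .
\]
Define $\widehat A$ by replacing $\langle h,X\rangle$ with
\[
\frac1{\alpha T}\Big(\frac1\delta\sum_{t\in Y''}h(t)-\lambda\int_0^Th\,dt\Big).
\]
Given $X$, $Y'$ and the draws, this variable has mean $\langle h,X\rangle$ and variance at most $b/(\alpha^2\delta T)$. So $\E|\widehat A-A|\le KT^{-1/6}$. The scheme returns $\widehat X=\beta_0$ if $\widehat A\le0$, and $\widehat X=\beta_1$ otherwise. Then
\[
\|\widehat X-X\|^2\le\min_i\|\beta_i-X\|^2+|\widehat A-A| .
\]
Together with (\ref{eq:oracle}) and (\ref{eq:excess}), this proves (\ref{eq:sandwich}).
\end{proof}

\begin{corollary}
Let $T\to\infty$, with $N=N(T)$.
\begin{itemize}
\item[i)] If $T^{-1}\log N\to R<C$, then
\[
\Err(T,N)\to\max\{p(1-p):I(p)\ge R\}\ge e^{-1}(1-e^{-1})>0.23 .
\]
\item[ii)] If $\log N=CT+u\sqrt{V(p^*)T}+o(\sqrt T)$ with $u\in\mathbb R$, then $\Err(T,N)\to p^*(1-p^*)\,\Phi(-u)$.
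\item[iii)] If $T^{-1}\log N\to R\in(C,\infty)$, then $-T^{-1}\log\Err(T,N)$ and $-T^{-1}\log\Err_{\rm MC}(T,N)$ both tend to $\max_{0\le s\le1}(sR-\kappa(s))>0$.
\end{itemize}
\end{corollary}

\begin{proof}
Suppose that $T^{-1}\log N\to R$. The factor $\Phi$ in Theorem \ref{thm:profile} tends to $1$ where $I(p)>R$, and to $0$ uniformly on $\{I\le R-\varepsilon\}$ for each $\varepsilon>0$. For $0\le R<C$ the set $\{I\ge R\}$ is the closure of $\{I>R\}$, which gives the limit in i). The equation $I'(p^*)=0$ reads $\log\mu_{p^*}=\int_0^1\log(\lambda+\alpha t)\,dt$. The geometric mean is superadditive and at most the arithmetic mean, so $1/e\le p^*\le1/2$. This gives the numerical bound.

In ii), only an arbitrarily small neighborhood of $p^*$ contributes. There $I\le C$ and $V$ is close to $V(p^*)$, which gives the upper limit. The choice $p=p^*$ gives the lower limit. Point iii) follows from Theorem \ref{thm:main} and $\kappa'(0)=C$.
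\end{proof}

\begin{remark}
The guess $\widehat X=1/2$ uses neither the output nor the simulator, and its error is at most $1/4$. Below capacity, the best scheme thus gains asymptotically less than $0.02$ over it in the worst case. The number $V(p^*)$ is the dispersion of the Poisson channel, found for the coding problem by Sakai, Tan and Kova\v cevi\'c \cite{STK}.
\end{remark}

\section{A generalization to mixed Gaussian-Poisson channels}\label{sec:mixed}

As in \cite{Reveillac}, let $\phi:[0,T]\to\{0,1\}$ be a known deterministic measurable switch. Put $S_i=\{\phi=i\}$ and let $T_i$ be its measure. Given $X=x$, the output on $S_1$ is a Poisson process with intensity $\Lambda_x$. On $S_0$ it is
\[
dY_t=(\lambda-1+\alpha x_t)\,dt+dB_t,
\]
where $B$ is an independent Brownian motion. Let $L$ be the likelihood of this channel. Define $W$, the scheme (\ref{eq:MC}), $\Err$ and $\Err_{\rm MC}$ as before, and set
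\[
\kappa^\phi(s)=\frac{T_1}T\,\kappa(s)+\frac{T_0}T\,\frac{\alpha^2s(1+s)}8 .
\]

\begin{theorem}
Theorems \ref{thm:renyi} and \ref{thm:main} hold for the mixed channel, with $\kappa^\phi$ in place of $\kappa$, also in (\ref{eq:Delta}). The constants $c$ and $K$ do not depend on $\phi$.
\end{theorem}

\begin{proof}
The function $\kappa^\phi$ is strictly convex and $C^1$. Lemmas \ref{lem:IS} and \ref{lem:PSD} do not depend on the channel, and Lemma \ref{lem:BE} allows a Gaussian component. It remains to adapt the lifting, Lemma \ref{lem:tilt} and Proposition \ref{prop:lower}. After subtracting a known function, the drift on $S_0$ is $\alpha(x-\frac12)$. Put $\sigma_0^2=\alpha^2T_0/4$.

\emph{The lifting.} On $S_1$ it is unchanged. On $S_0\times[0,1]$ we observe a white noise with drift $a_x(t,u)=\alpha(\mathbf 1_{\{u<x_t\}}-\frac12)$. Integrating out $u$ returns the original output, so (\ref{eq:lift}) holds. Note that $\int a_x^2\,d\nu=\sigma_0^2$ for every $x$. We write $y(a_x)$ for the Wiener integral of $a_x$ against this part of the output.

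\emph{Lemma \ref{lem:tilt}.} Define $\zeta,\ell,\omega$ on $S_1\times[0,1]$ as before. Multiply $\zeta$ and $\ell$ respectively by
\[
\zeta_0=e^{y(a_x)-\sigma_0^2/2},\qquad\ell_0=e^{(1+s)y(a_x)-(1+s)^2\sigma_0^2/2}.
\]
These are the densities of the laws with drifts $a_x$ and $(1+s)a_x$ with respect to centered white noise. Thus (\ref{eq:Wzeta}) still holds. Since $\zeta_0^{1+s}=e^{s(1+s)\sigma_0^2/2}\ell_0$, point i) holds with $\kappa^\phi$, and the new $\ell$ is the tilted conditional density.

For $Q$ take the product of the Poisson Mehler kernel with the Ornstein-Uhlenbeck kernel
\[
y\mapsto\rho_0y+\sqrt{1-\rho_0^2}\;y',\qquad\rho_0=\frac1{1+s},
\]
where $y'$ is an independent centered white noise. This product is again the square of a reversible kernel. The Ornstein-Uhlenbeck kernel maps $\ell_0$ to $\zeta_0$, so (\ref{eq:intertwine}) holds.

Weighting by $\ell_0$ only shifts the mean of $y'(a_x)$. Hence $J_x$ acquires an independent Gaussian term of variance $(1-\rho_0^2)\sigma_0^2\ge csT_0$. Under the tilted law, $\log\zeta$ acquires one of variance $\sigma_0^2$. The total variances are again at least $csT$ and $cT$, and points ii) and iii) follow as before.

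\emph{Proposition \ref{prop:lower}.} Identify $S_i$ with an interval through $t\mapsto|S_i\cap[0,t]|$, and cut it into $k$ equal cells. Use arcs of relative length $p$ on $S_1$ and $\frac12$ on $S_0$. Center the codewords and $\widehat X$ at $p\mathbf 1_{S_1}+\frac12\mathbf 1_{S_0}$. Under $\Q$, let $Y$ have the law produced by this input, and let $r_j$ be the likelihood ratio of $x_j$ against it. Then $\|\xi_j\|^2\ge p(1-p)$ and (\ref{eq:orth}) holds. The exponent in (\ref{eq:rr}) becomes
\[
\alpha^2\int_0^T\xi_i\xi_j\,(\mu_p^{-1}\mathbf 1_{S_1}+\mathbf 1_{S_0})\,dt,
\]
which is bounded and, for $i\ne j$, tends to $0$ in probability.

The proof then goes through, with $\log Z_p$ replaced by the sum of the former variable for the duration $T_1$ and an independent $\mathcal N(\sigma_0^2/2,\sigma_0^2)$ variable. For $p=p(s)$ we have $\E[Z_p^s]=e^{T\kappa^\phi(s)}$. The tilted variable $J$ has mean $T(\kappa^\phi)'(s)$ and variance at most $KT$. These are all the facts used in the proofs of the two theorems.
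\end{proof}

\begin{remark}
The critical budget is now $\exp(CT_1+\alpha^2T_0/8)$. The choice $\phi\equiv0$ gives the result for the Monte-Carlo version of Zakai's formula in the peak-limited Gaussian channel. Our proof needs $\phi$ to be deterministic, and we make no claim about the Az\'ema channels also considered in \cite{Reveillac}.
\end{remark}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:kappa}]
For $0<s\le1$ we have $pb^{1+s}+(1-p)\lambda^{1+s}=a_1\mu_p-a_0$, where
\[
a_1=\frac{b^{1+s}-\lambda^{1+s}}\alpha>0,\qquad a_0=\frac{\lambda b\,(b^s-\lambda^s)}\alpha>0 .
\]
So $\kappa_p(s)=a_1\mu_p^{1-s}-a_0\mu_p^{-s}-\mu_p$ is strictly concave in $p$, and it vanishes at $p=0$ and $p=1$. The function $\kappa_p(s)/s$, extended by $I(p)$ at $s=0$, is continuous on $[0,1]^2$. For each $s$ it has a unique maximizer in $p$, which lies in $(0,1)$. This maximizer is therefore continuous in $s$, and i) follows.

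For $s,s'\in[0,1]$,
\[
\kappa_{p(s)}(s')-\kappa_{p(s)}(s)\le\kappa(s')-\kappa(s)\le\kappa_{p(s')}(s')-\kappa_{p(s')}(s).
\]
This gives the formula for $\kappa'$ and its continuity. At each $s$, the function $\kappa$ is touched from below by the strictly convex function $\kappa_{p(s)}$, so it is strictly convex. Finally $\kappa_p(1)=b+\lambda-\lambda b/\mu_p-\mu_p$ is largest at $\mu_p=\sqrt{\lambda b}$. This proves ii).

In iii) we have $z=(a_1\mu-a_0)\mu^{-1-s}$, and the first order condition at $p(s)$ is $a_1\mu^{-s}=1+sz$. For $\mu f\in\{\lambda,b\}$ we have $(\mu f)^{1+s}=a_1\mu f-a_0$. Dividing by $\mu^{1+s}$ gives (\ref{eq:affine}). Also $\rho>0$ and $1-\rho=a_0/(a_1\mu)\ge cs$.
\end{proof}

The last lemma gathers standard consequences of the Berry-Esseen theorem, of the kind used for exact large deviations in \cite{BR}.

\begin{lemma}\label{lem:BE}
Let $J$ be the sum of a Gaussian variable and an independent compound Poisson variable with jumps bounded by $d>0$. Either may be degenerate, but assume that $J$ has variance $\sigma^2>0$.
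\begin{itemize}
\item[i)] $|\PP(J-\E J\le u)-\Phi(u/\sigma)|\le d/\sigma$ for all $u$.
\item[ii)] $\E\,e^{-\theta|J-u|}\le4(1+2d)/(\theta\sigma)$ for all $u$ and $0<\theta\le1$.
\item[iii)] If $U\supset[-40d,40d]$ is an interval of length $l\le\infty$, then $\PP(J-\E J\in U)\ge\frac1{40}\min(1,l/\sigma)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $J-\E J$ as a sum of $n$ independent, identically distributed centered variables. As $n\to\infty$, the sum of their third absolute moments tends to the third absolute moment of the L\'evy measure, which is at most $d\sigma^2$. The Berry-Esseen theorem, which holds with constant $1$, gives i).

By i), every interval of length $1$ has probability at most $(1+2d)/\sigma$. Since $2\sum_{j\ge0}e^{-\theta j}\le4/\theta$, we get ii).

If $\sigma\le20d$, then iii) follows from Chebyshev's inequality. Otherwise $U\cap[-2\sigma,2\sigma]$ has a length $l'$ with $l'\ge80d$ and $l'\ge\min(l,2\sigma)$. The standard normal density exceeds $1/20$ on $[-2,2]$. By i), the probability is at least $l'/(20\sigma)-2d/\sigma\ge l'/(40\sigma)$.
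\end{proof}

\end{document}
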